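# Weakly Linear-time Proximity, Projection, and Convex Minimization at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable norms, bisection solves generalized proximity problems at a cost of $O(n)$ per bit of accuracy. We show that this rate does not require separability. Consider a sum of $N$ convex functions, each mapping a cube of bounded dimension into $[0,1]$ and known only through its values. Suppose that their arguments are coupled by a linear subspace with a given tree layout of width $w$. For every fixed $\alpha>0$, we minimize the sum to within $\epsilon N$ deterministically, using $O(N\log(1/\epsilon))$ evaluations and $O(w^{3/2+\alpha}N\log(1/\epsilon))$ real arithmetic operations. The number of evaluations is optimal, and so is the running time for fixed $w$. Earlier small-treewidth algorithms are randomized and lose polylogarithmic factors; their exponent of the width is $2$, or about $1.69$ for linear programs. As a consequence, we solve generalized proximity and projection problems for nested norms of any depth and any exponents, and for hierarchical composite absolute penalties, in time $O(n\log(nK/\epsilon))$. Here the distance is any separable convex one that is finite at the origin, $\epsilon$ is the error relative to its value there, and $K$ is a scale ratio of the input.

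---

## 1 Introduction

Given $y\in\mathbb R^n$, a norm $\|\cdot\|$, and $\lambda,\gamma>0$, Sra [18] studied the problems

$$\text{(Generalized proximity operator)}\qquad \min_x\quad F(x,y)+\lambda\|x\|, \tag{GPO}$$

$$\text{(Generalized projection problem)}\qquad \min_x\quad F(x,y)\quad\text{s.t.}\quad \|x\|\le\gamma, \tag{GPP}$$

for a separable distance $F(x,y)=\sum_i f_i(x_i,y_i)$. He treated the $\ell_1$, $\ell_\infty$ and $\ell_{1,\infty}$ norms by scalar root-finding, with the *weakly linear* time $O(n\log(1/\epsilon))$ as the goal. He placed nested norms [17] and composite absolute penalties [19] among the hardest extensions. For these norms one multiplier no longer decouples the coordinates, and nesting bisections costs a logarithmic factor per level.

We obtain weakly linear time for these norms by solving a much more general problem:

$$\min_x\quad \Phi(x)=\sum\nolimits_{v=1}^N\varphi_v(x_v)\quad\text{s.t.}\quad x\in\mathcal L,\quad x_v\in[-1,1]^{d_v}. \tag{SUM}$$

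Each *block* $x_v$ has dimension $d_v\le d$. Each $\varphi_v:[-1,1]^{d_v}\to[0,1]$ is convex, and we can only evaluate it. No smoothness, Lipschitz bound or strong convexity is assumed. The subspace $\mathcal L$ is either $\operatorname{range}(A)$ or $\ker(A^T)$, where $A$ has full column rank and has row blocks $A_v$, given by their nonzero columns.

**Definition 1** (Layout)**.** A *layout of width $w$* is a tree of maximum degree at most three on the blocks, with two properties. Every $A_v$ has at most $w$ nonzero columns. For every edge, at most $w$ columns of $A$ have nonzero entries on both sides of that edge.

**Theorem 2.** *Fix $d\ge1$ and $0<\alpha\le 1/4$. Given a layout of width $w$ and $0<\epsilon\le1/2$, a deterministic algorithm finds a feasible point $x$ of* (SUM) *with $\Phi(x)\le\inf\Phi+\epsilon N$. It uses*

$$O\big(N\log(1/\epsilon)\big)\ \text{evaluations}\qquad\text{and}\qquad O\big(w^{3/2+\alpha}N\log(1/\epsilon)\big)\ \text{operations}.$$

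An operation is an exact arithmetic operation or comparison on real numbers. Throughout, $O(\cdot)$ and the positive constants $c,C$ depend only on $d$ and $\alpha$. The constants may change from line to line. The exponent $3/2+\alpha$ uses fast matrix multiplication; with ordinary multiplication it becomes $2$.

Section 2 proves Theorem 2 and applies it to linear programs. Section 3 derives the bounds for (GPO) and (GPP). Section 4 shows that $\Omega(N\log(1/\epsilon))$ evaluations are necessary even when the blocks are uncoupled. Thus, at fixed width, coupling $N$ convex problems changes their worst-case complexity by only a constant factor.

**Remark 1:** Tree decompositions yield layouts. Join two columns of $A$ if some block is nonzero in both, and suppose this graph has a given tree decomposition with $O(N)$ bags of size at most $w$. Attach each block as a leaf to a bag containing its nonzero columns. Replace vertices of large degree by paths of copies, and make each bag a dummy block with $A_v=0$ and $\varphi_v=0$. In $O(Nw)$ time this gives a layout of width $w$ with $O(N)$ blocks.

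### 1.1 Related Work

Specialized algorithms exist for particular norms under the Euclidean distance. Jenatton et al. [13] compute the proximity operator of a hierarchical sum of $\ell_2$-norms in linear time, and that of a hierarchical sum of $\ell_\infty$-norms in time proportional to $n$ times the depth. Condat [6] recently gave an exact linear-time projection onto the $\ell_{1,\infty}$ ball, which refutes a conjecture in [18].

The closest result to Theorem 2 is due to Dong, Lee and Ye [10, Theorem 1.3]. They solve equality-constrained convex programs with constant-size blocks, given by membership tests, in expected time $\widetilde O(Nw^2\log(R/r)\log(R/(r\epsilon)))$. Here $w$ is a treewidth, $R/r$ is a ratio of outer to inner radii, and $\widetilde O$ hides polylogarithmic factors. So *nearly* linear time at fixed width was known. For linear programs, Gu and Song [12] lowered the exponent of $w$ to $(\omega+1)/2\approx1.69$, where $\omega$ is the exponent of matrix multiplication. Dong et al. [9] minimize sums of Lipschitz convex functions of total dimension $m$ with $O(m\log(m/\epsilon))$ subgradient calls and polynomial overhead, and they give an $\Omega(m\log(1/\epsilon))$ lower bound. They allow large blocks and normalize the error differently.

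We use several known ideas. Following a path with lazily updated local models is the principle of robust interior-point methods [5], and dyadic update schedules appear in [10, 14]. Our local models come from the entropic barrier and its relation to annealing [1, 3]. We maintain Schur complements on a hierarchy, as in [8], and build the hierarchy in the manner of Frederickson [11].

Three ingredients produce the improvement. First, we replace the usual soft-max potential, which costs factors of $\log N$, by a feedback whose strength is tied to the update schedule. Second, we read the movement of a cluster of blocks exactly from its Schur complement, so no random sketches are needed. Third, we charge all work to a single energy integral, and the resulting sum converges geometrically over both time scales and cluster sizes.

## 2 Efficiently solving (SUM)

We write $|s|$ for the Euclidean norm, and $|s|_M=(s^TMs)^{1/2}$ for $M\succ0$.

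### 2.1 Local models of a single block

Fix a block and drop its index. For a vector $p$ and $\beta>0$, let $W(x)=\beta\varphi(x)-p^Tx$ on the cube, and $W=+\infty$ elsewhere. Let $\mu=\mu(p,\beta)$ and $\Sigma=\Sigma(p,\beta)\succ0$ be the mean and covariance of the density proportional to $e^{-W}$. Let $g$ be this density in the coordinates $s=\Sigma^{-1/2}(x-\mu)$.

By [15, Theorem 5.14], a log-concave density with zero mean and identity covariance is at most $C$ everywhere and at least $c$ on the ball $|s|\le1/9$, with constants depending only on the dimension. The convex set $\{g\ge c/e\}$ contains this ball and has volume at most $e/c$, so its radius is bounded. Outside it $g<g(0)/e$, and log-concavity gives exponential decay along rays. After adjusting the constants,

$$g(s)\ge c\quad\text{for }|s|\le1/9,\qquad g(s)\le Ce^{-c|s|}\quad\text{for all }s. \tag{2.1}$$

**Lemma 3.** *The following hold uniformly in $\varphi$, $p$ and $\beta$.*

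*(i) If $|x-\mu|_{\Sigma^{-1}}\le1/9$, then $x$ lies in the cube and $W(x)\le\inf W+C$.*

*(ii) If $D=|\Delta|_\Sigma\le c$, then the mean $\mu'$ and covariance $\Sigma'$ at $(p+\Delta,\beta)$ satisfy*
$$|\mu'-\mu-\Sigma\Delta|_{\Sigma^{-1}}\le CD^2,\qquad (1-CD)\Sigma\preceq\Sigma'\preceq(1+CD)\Sigma.$$

*(iii) If $0\le\delta\le c$, then the mean and covariance at $(1+\delta)(p,\beta)$ satisfy*
$$|\mu'-\mu|_{\Sigma^{-1}}\le C\delta,\qquad (1-C\delta)\Sigma\preceq\Sigma'\preceq(1+C\delta)\Sigma.$$

*Proof.* **(i)** is immediate from (2.1).

**(ii):** In the coordinates $s$, the new density is proportional to $g(s)e^{q^Ts}$, where $q=\Sigma^{1/2}\Delta$. We have $|e^{q^Ts}-1-q^Ts|\le D^2|s|^2e^{D|s|}$. By (2.1), for small $D$ the integrals of $ge^{q^Ts}$ against $1$, $s$ and $ss^T$ are therefore $1+O(D^2)$, $q+O(D^2)$ and $I+O(D)$.

**(iii):** The new density is proportional to $g^{1+\delta}$. Since $g$ is bounded, $|g^{1+\delta}-g|\le C\delta\, g|\log g|\le C\delta\sqrt g$. By (2.1), each of the same three integrals changes by $O(\delta)$. □

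Rough estimates of $\mu$ and $\Sigma$ can be sharpened at constant cost. Call a square matrix $B$ a *frame* if $\Sigma/4\preceq BB^T\preceq4\Sigma$.

**Lemma 4.** *Let $0<\delta<1/2$. Given $p$, $\beta$, a frame $B$, and a point $x$ with $|x-\mu|_{\Sigma^{-1}}\le1/9$, one can deterministically compute $\tilde\mu$ and $\tilde B$ with*
$$|\tilde\mu-\mu|_{\Sigma^{-1}}\le\delta,\qquad(1-\delta)\Sigma\preceq\tilde B\tilde B^T\preceq(1+\delta)\Sigma.$$
*The numbers of evaluations and operations are bounded in terms of $d$ and $\delta$.*

*Proof.* Put $G(s)=\exp(W(x)-W(x+Bs))$. The singular values of $\Sigma^{-1/2}B$ lie in $[1/2,2]$, so (2.1) gives $G(s)\le Ce^{-c|s|}$ and $\int G\ge c$. We approximate the moments of $G$ of order at most two.

Truncation to a cube $[-R,R]^{d_v}$ causes an error that tends to zero uniformly as $R$ grows. Divide this cube into cells of side $\xi$. Every superlevel set of $G$ is convex, so the cells on which its indicator is nonconstant have total volume $O_R(\xi)$. Integrating over the levels shows that the Riemann sums for the moments have error $O_R(\xi)$, again uniformly.

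The values of $G$ are needed only to a fixed additive accuracy. Their exponents are bounded above, so we use zero for very negative exponents and a fixed Taylor polynomial otherwise.

We thus obtain the mean $\bar s$ and covariance of $G/\int G$ to any fixed accuracy. The covariance has spectrum in $[1/4,4]$, so a fixed polynomial in its estimate gives an approximate square root $T$. Return $\tilde\mu=x+B\bar s$ and $\tilde B=BT$. □

### 2.2 Tracking with few refreshes

We will keep $x\in\mathcal L$ and $p\in\mathcal L^\perp$, with every $x_v$ close to $\mu_v(p_v,\beta)$. To restore closeness after a change of $\beta$, we move $(x,p)$ continuously within $\mathcal L\times\mathcal L^\perp$, for time $t\in[0,1]$, according to

$$\dot x_v=H_v\dot p_v+u_v. \tag{2.2}$$

Here $H_v\succ0$, and $u_v$ is a vector that we call the *drift*. These data determine the velocity: $\dot x$ is the projection of $u$ onto $\mathcal L$ in the norm defined by the $H_v^{-1}$. Since $\dot x^T\dot p=0$, we have $\sum_v|\dot p_v|^2_{H_v}=-u^T\dot p$, and hence

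$$\sum\nolimits_v|\dot p_v|_{H_v}^2\le\sum\nolimits_v|u_v|_{H_v^{-1}}^2. \tag{2.3}$$

The pair $(H_v,u_v)$ stays constant until block $v$ is *refreshed*, when a new pair is supplied. All blocks are refreshed at time $0$, and all refreshes occur at dyadic rationals $s\in[0,1)$. Let $h(s)$ be the largest number among $1,\frac12,\frac14,\ldots$ of which $s$ is an integer multiple.

**Lemma 5.** *Let $\eta>0$. Suppose that each refresh at time $s$ supplies a pair, which may depend arbitrarily on the past, such that*

$$|u_v|_{H_v^{-1}}\le\tfrac14\eta\,h(s)^{\alpha-1}. \tag{2.4}$$

*Then the refreshes can be scheduled deterministically so that the following hold, with constants independent of $\eta$.*

*(i) There are at most $4N/3$ refreshes.*

*(ii) Let $v$ be refreshed at $s$, and let $s'$ be its next refresh time, or $1$ if there is none. Then $s'-s\le h(s)$ and*
$$|p_v(s')-p_v(s)|_{H_v}+|x_v(s')-x_v(s)|_{H_v^{-1}}\le C\eta\,h(s)^\alpha .$$

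*(iii) The schedule, the values $(x_v,p_v)$ at each refresh of $v$, and the final point can be computed in $O(w^{3/2+\alpha}N)$ operations.*

The lemma is invariant under replacing $(x,p,H,u,\mathcal L)$ by $(p,x,H^{-1},-H^{-1}u,\mathcal L^\perp)$. In proving it we may therefore assume that $\mathcal L=\operatorname{range}(A)$. The schedule is obtained by calling Algorithm 1 on $[0,1]$.

> **Input:** Dyadic interval $I=[t_0,t_1]$, of length $|I|$
> **Output:** Set of blocks $S(I)$; time advances from $t_0$ to $t_1$
>
> 1. **if** $|I|^2\sum_v|\dot p_v|_{H_v}^2\le\eta^2|I|^{2\alpha}$ **then return** $\emptyset$
> 2. $S_1\leftarrow$ ADVANCE(left half of $I$)
> 3. Refresh the blocks of $S_1$ at the midpoint of $I$
> 4. $S_2\leftarrow$ ADVANCE(right half of $I$)
> 5. $T\leftarrow\{v\notin S_1\cup S_2:\ |p_v(t_1)-p_v(t_0)|_{H_v}>\eta|I|^\alpha\}$
> 6. **return** $S_1\cup S_2\cup T$

**Algorithm 1:** ADVANCE($I$).

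The returned sets satisfy $S(J)\subseteq S(I)$ whenever $J\subseteq I$. In particular, every block refreshed in the interior of $I$ belongs to $S_1\cup S_2$. So the matrices $H_v$ in line 5 are constant on $I$.

*Proof of Lemma 5 (i) and (ii).* For now, modify the algorithm so that every call with $|I|\le N^{-2}$ returns $\emptyset$. This makes the recursion finite.

*Spacing.* Let $v$ be refreshed at $s>0$, and put $h=h(s)$. Then $v\in S([s-h,s])\subseteq S([s-h,s+h])$. If $s+h<1$, the largest dyadic interval ending at $s+h$ contains $[s-h,s+h]$ and is the left half of its parent. So $v$ is refreshed at $s+h$. This proves $s'-s\le h(s)$, which is trivial when $s+h(s)=1$.

*Energy.* For a set $P$ of blocks, define

$$E(P,I)=\int_I\sum\nolimits_{v\in P}|\dot p_v|_{H_v}^2\,dt,$$

and let $E$ be the energy of all blocks on $[0,1]$. Call $(v,I)$ a *trigger* if $v\in T$ in the call on $I$. By Cauchy–Schwarz, a trigger satisfies

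$$E(\{v\},I)>\eta^2|I|^{2\alpha-1}. \tag{2.5}$$

Two trigger intervals of the same block cannot be nested, so their interiors are disjoint. Hence the sum of $|I|^{2\alpha-1}$ over all triggers is at most $E/\eta^2$.

Charge a refresh of $v$ at $s>0$ to a trigger $(v,I)$ with $I\subseteq[s-h(s),s]$. The refreshes charged to one trigger have distinct values $h(s)\ge|I|$. Since $(1-2^{2\alpha-1})^{-1}\le4$,

$$\sum_{\text{refreshes}}h(s)^{2\alpha-1}\le N+4E/\eta^2. \tag{2.6}$$

A drift supplied at $s$ is used for a time of at most $h(s)$. Thus (2.3), (2.4) and (2.6) give $E\le\eta^2N/16+E/4$, that is,

$$E\le\eta^2N/12. \tag{2.7}$$

Each term in (2.6) is at least one, which proves (i).

*Termination.* During a call with $|I|\le N^{-2}$ the velocity is constant. If the test in line 1 failed there, we would have $E>\eta^2|I|^{2\alpha-1}\ge\eta^2N$, contrary to (2.7). So the modification has no effect.

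*Displacement.* Put $C_\alpha=1/(2^\alpha-1)\ge1$. We claim that, in any call on $I$, if $t\in I$ and $v$ is not refreshed in $(t_0,t)$, then

$$|p_v(t)-p_v(t_0)|_{H_v}\le C_\alpha\eta|I|^\alpha.$$

This is clear if the call returns in line 1, and it follows by induction if $t$ is in the left half. Otherwise $v\notin S_1$, so its displacement over the left half is at most $\eta(|I|/2)^\alpha$. Induction on the right half bounds the total by $(1+C_\alpha)\eta(|I|/2)^\alpha=C_\alpha\eta|I|^\alpha$.

Applying the claim to $I=[s,s+h(s)]$ bounds the change of $p_v$ in (ii). The bound for $x_v$ follows from (2.2) and (2.4). □

### 2.3 Implementing the schedule

*Proof of Lemma 5 (iii).* Since $A$ has at most $dN$ columns, we may assume that $w\le dN$.

**Clusters.** Consider a tree with $k\ge2$ vertices and maximum degree at most three. Call an edge admissible if one of its ends has degree at most two. More than half of the vertices have degree at most two, so there are at least $k/4$ admissible edges. Each meets at most three other edges. A maximal matching of admissible edges therefore has size at least $k/16$. Contracting any part of it preserves the degree bound.

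Starting from the layout, repeatedly find such a matching, and contract those of its edges whose ends both contain fewer than $w$ blocks. At most $N/w$ edges of the matching are excluded. So each pass removes at least $k/32$ vertices, until $k\le\max(1,32N/w)$. The vertices at that point are the *clusters of level $0$*. Each contains fewer than $2w$ blocks.

Obtain the further levels by contracting the whole matching, until one root cluster remains. Level $j$ then has

$$N_j=O\big((N/w)(15/16)^j\big) \tag{2.8}$$

clusters. Each cluster has at most two children and at most three outgoing layout edges.

A column of $A$ is *inner* for a cluster $P$ if it vanishes outside $P$. It is a *boundary* column if it has nonzero entries both inside and outside $P$. There are at most $3w$ boundary columns. By linear independence, there are at most $d|P|$ inner columns.

The *front* of $P$ consists of its inner and boundary columns if $P$ has level $0$, and of its children's boundary columns otherwise. Every front has size $O(w)$. All these lists can be built in $O(Nw)$ time by counting the occurrences of each column.

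**Records.** At a refresh at time $s$, set $b_v=x_v(s)-H_vp_v(s)-su_v$. Write $x=Az$. Until the next refresh of $v$ we have $H_vp_v=A_vz-b_v-tu_v$. The condition $A^Tp=0$ then says that $z(t)$ minimizes

$$\sum\nolimits_v|A_vz-b_v-tu_v|_{H_v^{-1}}^2. \tag{2.9}$$

Restrict this sum to $v\in P$, fix the values $\zeta$ of the boundary variables, and minimize over the inner variables. The result is a quadratic form in $(\zeta,t,1)$, whose matrix we call $Q_P$.

To compute it, let $M$ be the matrix, indexed by the front and by $t,1$, of the restricted sum if $P$ has level $0$, and of the sum of the children's forms otherwise. Let $e$ index the inner columns in the front, and let $r$ index the rest. The matrix $M_{ee}$ is positive definite, because it is a Schur complement of a Gram matrix of independent columns. The *record* of $P$ stores

$$M,\qquad R=M_{ee}^{-1},\qquad Q_P=M_{rr}-M_{re}RM_{er}.$$

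Given $(\zeta,t)$, the other front variables equal $-RM_{er}(\zeta,t,1)$. So in $O(w^2)$ operations we obtain the boundary values of the children or, at level $0$, all $(x_v,p_v)$ with $v\in P$.

Matrices of order $k$ can be multiplied and inverted in $O(k^{5/2})$ operations [4, 7]. By (2.8), building all records at time $0$ and recovering the final point cost $O(Nw^{3/2})$. The sum in line 1 of Algorithm 1 is the $(t,t)$ entry of the root's matrix $Q_P$.

**Refreshing.** For line 3, descend through the clusters that meet $S_1$ to obtain the current $(x_v,p_v)$ for $v\in S_1$. Then update the records of these clusters from the bottom up.

Let $k=|P\cap S_1|$. If $k>w$, recompute the record. Otherwise we are given the change of $M$ in the form $UV^T$, with at most $2dk$ columns in each factor. At level $0$ this holds because each changed term of (2.9) has rank at most $d$. Block elimination gives, with $Z=(I+V_e^TRU_e)^{-1}$,

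$$R'=R-RU_eZV_e^TR,\qquad Q_P'=Q_P+(U_r-M_{re}RU_e)\,Z\,(V_r-M_{re}RV_e)^T .$$

The inverse $Z$ exists because both the old and the new $M_{ee}$ are nonsingular. The change of $Q_P$ has factors with the same number of columns, and these are passed to the parent. Splitting the matrices into square pieces of order $O(k)$ shows that the update costs $O((w/k)^2k^{5/2})$. In either case the cost is $O(w^2\sqrt k)$.

Each updated record is written as a new copy, with pointers to the current records of its children. A pointer to an old root thus gives access to all records of that time.

**Searching.** For line 5, descend from the root while carrying the boundary values at $t_0$ and at $t_1$, each computed from the records of that time. Open every cluster that meets $S_1\cup S_2$.

In any other cluster $P$, no block was refreshed inside $I$. Each $p_v$ with $v\in P$ is therefore one fixed linear function of $(\zeta,t,1)$ throughout $I$. Since $Q_P$ represents $\sum_{v\in P}|p_v|_{H_v}^2$,

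$$\sum\nolimits_{v\in P}|p_v(t_1)-p_v(t_0)|_{H_v}^2=(\Delta\zeta,|I|,0)^T\,Q_P\,(\Delta\zeta,|I|,0).$$

Open $P$ if this exceeds $\eta^2|I|^{2\alpha}$. In an opened cluster of level $0$, test every block. This finds $T$ at a cost of $O(w^2)$ per opened cluster, plus $O(w^2)$ for the root.

**Complexity.** Put $\mathcal E(P,I)=E(P,I)/(\eta^2|I|^{2\alpha-1})$. Every block of $S(I)$ has a trigger inside $I$, so (2.5) gives $|P\cap S(I)|\le\mathcal E(P,I)$. Together with Cauchy–Schwarz, this shows that every cluster opened or updated by the call on $I$ has $\mathcal E(P,I)\ge1$.

The root also has $\mathcal E\ge1$ whenever the test in line 1 fails. Indeed, either $S(I)\ne\emptyset$, or the velocity is constant on $I$ and the failed test gives the bound.

Put $\theta=\frac12+\alpha$, and charge calls that return in line 1 to their callers. The cost of the recursion is then $O\big(1+w^2\sum_{P,I}\mathcal E(P,I)^\theta\big)$.

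Fix the level $j$ of $P$ and the length $2^{-\ell}$ of $I$. There are at most $N_j2^\ell$ such pairs. By (2.7), their values $\mathcal E$ sum to at most $N2^{-\ell(1-2\alpha)}$. Hölder's inequality and (2.8) give

$$\sum\mathcal E^\theta\le(N_j2^\ell)^{1-\theta}\big(N2^{-\ell(1-2\alpha)}\big)^\theta=O\Big(Nw^{\theta-1}\,(15/16)^{j(1-\theta)}\,2^{-\ell\alpha(1-2\alpha)}\Big).$$

The sums over $j$ and $\ell$ both converge. The total cost is $O(Nw^{1+\theta})=O(Nw^{3/2+\alpha})$. □

**Remark 2:** With ordinary matrix multiplication, building the records costs $O(Nw^2)$, and an update costs $O(w^2\min(k,w))\le O(w^{3-\theta}k^\theta)$. The same summation gives $O(Nw^2)$.

### 2.4 The complete method

Let $a>0$ be a sufficiently small constant, depending only on $d$ and $\alpha$. A *state* consists of $x\in\mathcal L$, $p\in\mathcal L^\perp$, $\beta>0$, and matrices $B_v$. The *residual* of block $v$ is

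$$\rho_v=|x_v-\mu_v(p_v,\beta)|_{\Sigma_v(p_v,\beta)^{-1}}.$$

The state is *centered* if every $B_v$ is a frame and every $\rho_v\le a$.

> **Input:** Centered state
> **Output:** Centered state with larger $\beta$
>
> 1. Run the schedule of Lemma 5 with $\eta=a$. To refresh $v$ at time $s$, apply Lemma 4 with $\delta=a^2$, and set
> $$B_v\leftarrow\tilde B,\qquad H_v\leftarrow B_vB_v^T,\qquad u_v\leftarrow-\tfrac18h(s)^{\alpha-1}(x_v-\tilde\mu).$$
> 2. Multiply $p$ and $\beta$ by $1+a^2$.

**Algorithm 2:** One round.

A single block may be refreshed very often in one round, and each interval between refreshes adds an error to its residual. The next lemma shows that the stronger drift used at finer times keeps the accumulated error bounded independently of $N$.

**Lemma 6.** *For sufficiently small $a$, every refresh in Algorithm 2 satisfies the hypotheses of Lemma 4 and inequality* (2.4)*, and the output is centered.*

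*Proof.* The constants in this proof do not depend on $a$. We show by induction on time that, at every refresh, $\rho_v\le3a/2$ and $B_v$ is a frame.

These two conditions allow the use of Lemma 4. They also give

$$|x_v-\tilde\mu|_{H_v^{-1}}\le\frac{3a/2+a^2}{\sqrt{1-a^2}}\le2a,$$

and hence (2.4). Lemma 5 applies to the part of the run covered by the induction hypothesis, because that part can be completed by supplying $H_v=I$ and $u_v=0$ at all remaining refreshes.

Fix a block and drop its index. Let $0=s_0<s_1<\cdots$ be its refresh times, followed by the final time $1$. Let $\rho_i$ be the residual at $s_i$, and put

$$h_i=h(s_i),\qquad\tau_i=s_{i+1}-s_i\le h_i,\qquad\kappa_i=\tfrac18h_i^{\alpha-1}.$$

Then $\kappa_i\ge1/8$ and $\kappa_i\tau_i\le h_i^\alpha/8\le1/8$.

*One interval.* Use unprimed symbols at $s_i$ and primed symbols at $s_{i+1}$. Let $\Delta=p'-p$. Lemma 5 (ii) gives $D=|\Delta|_\Sigma\le Cah_i^\alpha$. By (2.2),

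$$x'-\mu'=(1-\kappa_i\tau_i)(x-\mu)+\kappa_i\tau_i(\tilde\mu-\mu)+(H-\Sigma)\Delta-(\mu'-\mu-\Sigma\Delta).$$

In the norm $|\cdot|_{\Sigma^{-1}}$, the last three terms are at most $a^2h_i^\alpha/8$, $a^2D$ and $CD^2$. By Lemma 3 (ii), passing from $\Sigma$ to $\Sigma'$ multiplies the norm by at most $1+CD$, and $B$ is still a frame at $s_{i+1}$. Since $\rho_i\le3a/2$,

$$\rho_{i+1}\le(1-\kappa_i\tau_i)\rho_i+Ca^2h_i^\alpha. \tag{2.10}$$

*Many intervals.* Let $\kappa(t)=\kappa_i$ on $[s_i,s_{i+1})$, and let $\Gamma(t)=\int_0^t\kappa$. Iterating (2.10) gives

$$\rho_k\le e^{-\Gamma(s_k)}a+Ca^2\sum\nolimits_{i<k}h_i^\alpha\,e^{\Gamma(s_{i+1})-\Gamma(s_k)}. \tag{2.11}$$

We claim that the sum is bounded by a constant. The intervals $J_i=[s_i,s_i+h_i)$ are distinct dyadic intervals, so those containing a given point have distinct lengths. In particular, the terms with $s_k\in J_i$ contribute at most $(1-2^{-\alpha})^{-1}$.

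For each remaining term we have $J_i\subseteq[0,s_k)$, and we write $h_i^\alpha=\int_{J_i}h_i^{\alpha-1}\,dt$. For $t\in J_i$,

$$\Gamma(s_{i+1})\le\Gamma(s_i)+\tfrac18\le\Gamma(t)+\tfrac18.$$

If moreover $t\in[s_j,s_{j+1})$, then either $j=i$ or $s_j$ is interior to $J_i$. In both cases $h_j\le h_i$. Therefore

$$\sum_{i:\,t\in J_i}h_i^{\alpha-1}\le\frac{h_j^{\alpha-1}}{1-2^{\alpha-1}}\le24\,\kappa(t).$$

The remaining terms thus contribute at most

$$24e^{1/8}\int_0^{s_k}\kappa(t)\,e^{\Gamma(t)-\Gamma(s_k)}\,dt\le24e^{1/8},$$

which proves the claim.

Now (2.11) gives $\rho_k\le e^{-s_k/8}a+Ca^2$. For small $a$ this is at most $3a/2$, which completes the induction. At time $1$ it is at most $0.9a$, since $e^{-1/8}<0.89$. By Lemma 3 (iii), step 2 leaves a residual of at most $(1+Ca^2)(0.9a+Ca^2)\le a$. Finally, $BB^T$ is within a factor $1\pm Ca$ of the new covariance, so $B$ is a frame. □

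*Proof of Theorem 2.* Start with $x=0$, $p=0$, $B_v=I/2$, and a small constant $\beta=\beta_0$. The density of each block is within a factor $e^{\pm\beta_0}$ of the uniform density on the cube, which has mean $0$ and covariance $I/3$. So this state is centered if $\beta_0$ is small enough.

Repeat Algorithm 2. By Lemma 3 (i), the point $x$ of a centered state is feasible, and every feasible $x^\circ$ satisfies

$$\beta\varphi_v(x_v)-p_v^Tx_v\le\beta\varphi_v(x_v^\circ)-p_v^Tx_v^\circ+C.$$

Summing over $v$ and using $p^Tx=p^Tx^\circ=0$ gives $\Phi(x)\le\Phi(x^\circ)+CN/\beta$. We reach $\beta\ge C/\epsilon$ after $O(\log(1/\epsilon))$ rounds. By Lemmas 4 and 5, each round uses $O(N)$ evaluations and $O(w^{3/2+\alpha}N)$ operations. □

#### 2.4.1 Implication for linear programs

Consider a feasible linear program

$$\min_x\quad q^Tx\quad\text{s.t.}\quad Gx=b,\quad x\in[-1,1]^n, \tag{2.12}$$

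with at most $n$ equations. Scale it so that $\|q\|_\infty\le1$ and every row of $G$ has $\ell_1$-norm one. As in [10], join two rows if some column is nonzero in both.

**Corollary 7.** *Given a tree decomposition of this graph with $O(n)$ bags of size at most $w$, and $0<\epsilon\le1/2$, one can deterministically find $x\in[-1,1]^n$ with*
$$q^Tx\le\mathrm{OPT}+\epsilon,\qquad\|Gx-b\|_1\le\epsilon$$
*in $O(w^{3/2+\alpha}n\log(n/\epsilon))$ operations.*

*Proof.* Minimize $q^Tx+(3n/\epsilon)\|s-b\|_1$ over the points $(x,s)$ of the cube that satisfy $Gx-s=0$. The matrix $[G,\,-I]$ has full row rank. After shifting and scaling the terms, this is (SUM) with $d=1$, and Remark 1 supplies the layout. Theorem 2 finds a point of value at most $\mathrm{OPT}+\epsilon$ in the stated time. Both inequalities follow, since $\mathrm{OPT}+\epsilon-q^Tx\le3n$. □

The equations here hold approximately. In [10] they hold exactly, under an additional assumption on the inner radius.

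## 3 Efficiently solving (GPO) and (GPP)

We assume that each $f_i(\cdot,y_i)$ is convex and nonnegative, vanishes at $y_i$, and is finite at $0$. We also assume that $F(0,y)>0$, since otherwise $x=0$ is optimal. The norm is described by the way it is computed.

**Definition 8** (Mixed-norm circuit)**.** A circuit of size $m$ for a norm consists of the functions

$$\nu_i(x)=|x_i|\quad(i\le n),\qquad\nu_k(x)=\psi_k\big(\nu_{i(k)}(x),\nu_{j(k)}(x)\big)\quad(n<k\le m),$$

where $i(k),j(k)<k$ and $\nu_m(x)=\|x\|$. Each *gate* $\psi_k:\mathbb R_+^2\to\mathbb R_+$ is convex, nondecreasing and positively homogeneous, for instance a weighted $\ell_p$-norm with $1\le p\le\infty$. Form the graph on $\{1,\ldots,m\}$ in which $k$, $i(k)$ and $j(k)$ are pairwise adjacent. The circuit has *width $w$* if it is given with a tree decomposition of this graph having $O(m)$ bags of size at most $w$.

**Example 9.** The following norms have small circuits.

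1. *Nested norms* [17]. The coordinates are the leaves of a tree, and each internal node takes a weighted $\ell_p$-norm of its two or more children, with its own $p\in[1,\infty]$. After splitting the nodes into binary gates, the sets $\{k,i(k),j(k)\}$ serve as bags. Thus $m=O(n)$ and $w=3$, whatever the depth.

2. *Hierarchical composite absolute penalties* [13, 19]. Here $\|x\|=\sum_Gc_G\|x_G\|_q$, where $1\le q\le\infty$ and any two groups are disjoint or nested. Each node of the binarized group tree passes two values to its parent: the $\ell_q$-norm of its coordinates, and the sum of the penalties in its subtree. Thus $m=O(n)$ and $w=O(1)$, even when $\sum_G|G|$ is quadratic in $n$.

3. *Overlapping groups.* Take a weighted $\ell_p$-norm of group norms, each with its own exponent. Suppose that the incidence graph of coordinates and groups has a given tree decomposition of bounded width. Accumulate the group norms and the outer norm from the leaves of the decomposition upward. Only the coordinates and partial group norms of one bag, and one partial outer norm, cross any edge. Thus $m=O(\sum_G|G|)$ and $w=O(1)$.

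Put $\Lambda=\lambda\|y\|/F(0,y)$ for (GPO) and $\Lambda=\|y\|/\gamma$ for (GPP). In both cases let $K=1+\Lambda$.

**Theorem 10.** *Let $F$ be as above, let the norm be given by a circuit of size $m$ and width $w$, and let $0<\epsilon\le1/2$. For either* (GPO) *or* (GPP)*, a deterministic algorithm finds a feasible point whose objective value is within $\epsilon F(0,y)$ of the infimum. It uses $O(m\log(mK/\epsilon))$ evaluations of the $f_i$ and the gates, and $O(w^{3/2+\alpha}m\log(mK/\epsilon))$ operations.*

*In particular, for nested norms and hierarchical composite absolute penalties both bounds are $O(n\log(nK/\epsilon))$, with an absolute constant.*

*Proof.* Clipping $x_i$ to the segment between $0$ and $y_i$ increases neither $f_i$ nor $|x_i|$. Since the gates are monotone, it does not increase the norm (compare [18, Lemma 1]). So we may write $x_i=t_iy_i$ with $t_i\in[0,1]$.

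Compute $Y_k=\nu_k(y)$ for all $k$. For each gate, introduce a variable $t_k\in[0,1]$ and the convex function

$$e_k(t)=\Big(\psi_k\big(Y_{i(k)}t_{i(k)},\,Y_{j(k)}t_{j(k)}\big)/Y_k-t_k\Big)_+\in[0,1],$$

with $e_k=0$ if $Y_k=0$. Let $\bar e_k=\sum_{n<l\le k}e_l$. We claim that

$$\nu_k(x)\le Y_k(t_k+\bar e_k). \tag{3.1}$$

This is clear if $k\le n$ or $Y_k=0$. Otherwise, write $i=i(k)$ and $j=j(k)$. Induction, together with the monotonicity, subadditivity and homogeneity of $\psi_k$, gives

$$\nu_k(x)\le\psi_k(Y_it_i,Y_jt_j)+\bar e_{k-1}\psi_k(Y_i,Y_j)\le Y_k(t_k+e_k+\bar e_{k-1}).$$

This proves (3.1). Conversely, given $x$, the *exact choice* $t_k=\nu_k(x)/Y_k$ (with $t_k=0$ if $Y_k=0$) makes every $e_k$ vanish.

Now consider

$$\Psi(t)=\frac{\sum_if_i(t_iy_i,y_i)}{F(0,y)}+\Lambda\sum\nolimits_ke_k(t)+\begin{cases}\Lambda t_m&\text{for (GPO)},\\(\Lambda t_m-1)_+&\text{for (GPP)}.\end{cases} \tag{3.2}$$

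For feasible $x$ and the exact choice of $t$, the product $F(0,y)\Psi(t)$ equals the original objective. In the other direction, every $t$ yields a feasible point with objective at most $F(0,y)\Psi(t)$. For (GPO) this point is $x$ itself, by (3.1). For (GPP), put $r=\max(1,\|x\|/\gamma)$ and take $x/r$. By convexity and (3.1),

$$F(x/r,y)\le F(x,y)+(r-1)F(0,y),\qquad r-1\le(\Lambda t_m-1)_++\Lambda\bar e_m .$$

It therefore suffices to minimize $\Psi$ to within $\epsilon$. Each of its $O(m)$ terms is convex, takes values in $[0,K]$, and depends on at most three variables that lie in a common bag. Substitute $t_k=(1+z_k)/2$ and divide by $K$. This gives (SUM) with $d=3$ and $\mathcal L=\operatorname{range}(A)$, where $A_v$ selects the variables of term $v$. Every variable is selected, so $A$ has full column rank. Take the layout of Remark 1, with $N=O(m)$, and apply Theorem 2 with accuracy $\epsilon/(NK)$. □

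**Remark 3:** For $F(x,y)=\frac12\|x-y\|_2^2$, strong convexity shows that the output is within Euclidean distance $\sqrt\epsilon\,\|y\|_2$ of the exact solution.

## 4 Optimality

The following bound is a direct-sum form of a classical argument [16]; see also [2] and [9, Theorem 1.3]. We give the proof for our normalization.

**Theorem 11.** *Let $\epsilon>0$ be sufficiently small. A randomized algorithm that achieves the accuracy of Theorem 2 with probability at least $2/3$ needs $\Omega(N\log(1/\epsilon))$ evaluations in the worst case. This holds even if $d=w=1$ and each evaluation also returns the one-sided derivatives. The same bound, with $N=n$, holds for the accuracy of Theorem 10 in* (GPO) *with the $\ell_1$-norm and $K=2$.*

*Proof.* Let $k$ be the largest integer with $16^{-k}\ge24\epsilon$. We may assume that $k\ge8$. For signs $\sigma\in\{\pm1\}^k$ and $0\le j\le k$, define

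$$z_j=\sum_{i=1}^j\sigma_i8^{-i},\qquad r_j(x)=2^{-j}|x-z_j|-\tfrac16 16^{-j},\qquad\chi(x)=\max_{0\le j\le k}r_j(x).$$

The intervals $J_j=\{x:|x-z_j|\le8^{-j}/2\}$ are nested, and the two choices of $\sigma_j$ give disjoint intervals $J_j$. If $j<k$ and $x\notin J_j$, then

$$r_j(x)-r_{j+1}(x)\ge16^{-j}\big(\tfrac14-\tfrac1{16}-\tfrac5{32}\big)>0.$$

So outside $J_j$ the function $\chi$ depends only on $\sigma_1,\ldots,\sigma_j$. In particular, $\chi(\pm1)=5/6$. Also $\chi(z_k)<0$, because $|z_k-z_j|\le8^{-j}/7$, whereas $\chi>16^{-k}/3$ outside $J_k$.

Draw $\chi_1,\ldots,\chi_N$ with independent uniform signs. For (SUM), take $A=I$, $\mathcal L=\mathbb R^N$ and $\varphi_v=\chi_v+1/6$. For (GPO), take $y_i=\lambda=2$ and

$$f_i(x,2)=\chi_i(x-1)-\tfrac56+2|x-2|.$$

This function is nonnegative because $\chi_i$ is $1$-Lipschitz. We have $F(0,y)=4n$ and $K=2$. Moreover, $f_i(x,2)+2|x|\ge\chi_i(x-1)+19/6$, with equality on $[0,2]$. In both problems, then, a correct answer minimizes $\sum_v\chi_v$ to within $4\epsilon N$, after a shift of the coordinates for (GPO). It must therefore place more than half of its coordinates in their intervals $J_k$.

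Answer a query to $\chi_v$ at $x$ by revealing its signs up to the first $j$ with $x\notin J_j$, or all its signs if there is no such $j$. This determines $\chi_v$ near $x$, and the unrevealed signs remain independent and uniform. Each new sign ends the process with probability at least $1/2$, so a query reveals at most two new signs in expectation.

Suppose that there are at most $kN/64$ queries. With probability at least $3/4$, at most $kN/8$ signs are revealed, and then at most $N/4$ functions have $k/2$ or more revealed signs. For each other function, the output lies in $J_k$ with conditional probability at most $2^{-k/2}\le1/16$. By Markov's inequality, this happens for $N/4$ or more of them with probability at most $1/4$. The algorithm therefore succeeds with probability at most $1/2$. □

Hence Theorem 2 is optimal for every fixed width. For nested norms, the (GPO) bound of Theorem 10 is optimal in the worst case when $\epsilon\le1/n$ and $K$ is bounded.

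## 5 Further extensions

Several strengthenings are not proved here:

1. a bound on the working precision, since our analysis assumes exact real arithmetic;
2. polynomial dependence on the block size $d$ without extra logarithms, since the quadrature in Lemma 4 is at least exponential in $d$;
3. lowering the exponent of $w$ to $\omega-1$, which would match the cost of building the records; and
4. exact Euclidean projection in $O(n)$ operations onto nested $\ell_1/\ell_\infty$ balls of unbounded depth.

## 6 Conclusions

For bounded block size and bounded width, a coupled sum of $N$ bounded convex functions can be minimized with $O(N)$ work per bit of accuracy, and no algorithm that accesses the functions by evaluation does better. This gives weakly linear-time generalized proximity and projection for nested norms and hierarchical composite absolute penalties, with a constant that does not depend on the depth, the exponents or the distance. The constant in our construction is large, and we have not evaluated the method numerically.
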